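# The Logarithmic Bias of Riesz Mollified Interaction Energy Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mollified interaction energy descent (MIED) samples from a density $p$ on $\mathbf R^n$ by minimizing an energy of $N$ particles. Its default implementation uses a Riesz mollifier with exponent barely above $n$ and bandwidth far below the particle spacing. We ask which targets are sampled accurately in this regime. We show that minimizers have density $p\,(1-Q_p/\log N)_+$ to first order, where $Q_p$ is a multiple of the centered logarithmic $Q$-curvature of the metric $p^{2/n}|dx|^2$. As a result, the error has exact order $1/\log N$ for all regular targets, constrained or not, with one exception. For the isotropic Student's $t$-distributions with $n$ degrees of freedom, it decays like a power of $N$. Lighter tails are cut off: for the standard Gaussian, the largest squared norm of a particle is asymptotic to $4\log\log N$, against $2\log N$ for independent samples.

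## 1 Introduction

Particle-based samplers approximate a target density by points that are drawn to regions of high probability and repel one another. In MIED (Li et al., 2023), both effects come from minimizing
$$\sum_{i,j}\phi_\epsilon(x_i-x_j)\,(p(x_i)p(x_j))^{-1/2},$$
where $\phi_\epsilon$ is a mollifier of bandwidth $\epsilon$. The method is justified by letting first $N\to\infty$ and then $\epsilon\to0$, which turns the energy into the $\chi^2$ divergence.

The default implementation is closer to the opposite order of limits. It takes $\phi_\epsilon(x)\propto(|x|^2+\epsilon^2)^{-s/2}$ with $s=n+10^{-4}$ and $\epsilon=10^{-8}$, and it replaces the diagonal by a nearest-neighbor term. The particles therefore feel the kernel $|x|^{-n}$. This kernel gives equal mass to every dyadic scale between the particle spacing and the size of the target, so it does not behave like a narrow mollifier. Which targets does this energy sample accurately, and what does it do to the others?

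The answer comes from conformal geometry. With the kernel $|x|^{-n}$, the exponent $-1/2$ on the target is exactly the one that makes the pair interaction Möbius invariant (Proposition 3.2). We prove that minimizers satisfy, for bounded Lipschitz $\varphi$,
$$\frac1N\sum_{i=1}^N\varphi(x_i)=\int\varphi\,p-\frac{\operatorname{Cov}_p(\varphi,Q_p)}{\log N}+O\Big(\frac{\log\log N}{\log^2N}\Big),$$
where $Q_p$ is an explicit nonlocal curvature of the target (Theorem 3.4). The correction does not depend on the diagonal term. It vanishes exactly when the curvature is constant, which singles out Student's $t$-distribution with $n$ degrees of freedom (Theorem 3.5). We also locate the edge of the particle cloud for a Gaussian target, including the constant term (Theorem 3.6).

The main difficulty is precision. The energy has order $N^2\log N$, the microscopic arrangement of the particles affects it at order $N^2$, and the bias is decided only at order $N^2/\log N$. The optimal microscopic arrangement is unknown in general dimension. We avoid identifying it by cutting random configurations along Poisson hyperplanes. This reduces the particle problem to a strongly convex problem on densities, with a polynomially small error.

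## 2 Related Works

**Weighted Riesz energies.** The closest earlier result is Theorem 3 of Borodachov, Hardin and Saff (2008). On a compact domain and without the diagonal term, it shows that minimizers of the energy studied here converge weakly to $p$. It gives no rate. For the uniform distribution on the sphere, Damelin and Grabner (2003) obtained a logarithmic upper bound on the discrepancy. Hardin, Saff and Vlasiuk (2022) found the limit distributions of nearest-neighbor energies. To our knowledge, the exact rate, the first-order correction and the behavior of the tails have not been determined before.

**Charge on a thin wire.** The charge density on a thin conductor becomes uniform at a rate inversely proportional to the logarithm of its aspect ratio (Jackson, 2000; Partovi and Griffiths, 2009). This is a continuum analogue of our result for a uniform target in one dimension.

**The logarithmic Laplacian.** Chen and Weth (2019) gave the integral formula for $\log(-\Delta)$ that we use. The associated $Q$-curvature was defined by Fernández and Saldaña (2025). The constant-curvature equation is the Euler–Lagrange equation of a logarithmic Sobolev inequality of Beckner (1997). Its solutions were classified by Frank, König and Tang (2020) and by Chen and Zhou (2024), and we rely on that classification. The same Student's $t$-distribution is also the most favorable target for stereographic MCMC (Yang, Łatuszyński and Roberts, 2024).

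**Localization of long-range energies.** Splitting a kernel by a random tiling, so that the remainder is positive definite, is an idea of Graf and Schenker (1995). Gluing independent copies with a prescribed mean density is used for the uniform electron gas by Lewin, Lieb and Seiringer (2018). Our reduction adapts these two ideas to a nonintegrable kernel.

## 3 Critical interaction energy

**Notation.** Let $B_r$ be the ball of radius $r$ about the origin and $b$ the volume of $B_1$. We write
$$k(x)=\frac1{b|x|^n},\qquad \Lambda=\log N,\qquad \langle x\rangle=(1+|x|^2)^{1/2}.$$
Radial kernels are also evaluated at radii. A configuration $\omega=\{x_1,\dots,x_N\}$ has empirical measure $\mu_\omega$ and nearest-neighbor distances $h_i=\min_{j\ne i}|x_i-x_j|$. Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions bounded by $1$, and $d_{\mathrm{BL}}$ the associated distance between measures. We write $p(S)=\int_Sp$.

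**Setup.** The domain $X$ is either $\mathbf R^n$ or a compact set. In the compact case, $X$ is the closure of its interior, and the $r$-neighborhood of $\partial X$ has volume $O(r)$ as $r\to0$.

The target $p$ is a probability density on $X$ such that $u=\sqrt p$ is positive and Lipschitz on $X$, and
$$p(x)\le C\langle x\rangle^{-n-\nu}\quad\text{for some }\nu>0.$$
We extend $u$ by zero outside $X$. We fix a diagonal weight $a\ge0$, and if $a=0$ we require $\nu\ge n$. Constants $C,c>0$ depend only on $n,a,X,p$, and $N$ is always sufficiently large.

### 3.1 Möbius invariance

**Definition 3.1 (critical interaction energy).** For a finite set $\omega\subset X$, let
$$H(\omega)=\sum_{i\ne j}\frac{k(x_i-x_j)}{u(x_i)u(x_j)}+a\sum_i\frac{k(h_i)}{p(x_i)}.$$
An $N$-point set is a *$\gamma$-minimizer* if $H(\omega)\le\inf H+\gamma N^2$, with the infimum taken over $N$-point subsets of $X$.

Up to a constant factor, $H$ is the limit of the objective in Section 4 of Li et al. (2023) as $s\downarrow n$ and $\epsilon\downarrow0$. Their diagonal constant $\kappa_n$ corresponds to $a=\kappa_n^n$. Minimizers exist when $a>0$, since the diagonal term of the outermost particle $x$ is at least $c\langle x\rangle^\nu$.

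**Proposition 3.2.** *If $a=0$, then $H$ is unchanged when a Möbius transformation is applied to both the particles and the target.*

*Proof.* A Möbius map $T$ with absolute Jacobian $J_T$ satisfies $|Tx-Ty|^n=\sqrt{J_T(x)J_T(y)}\,|x-y|^n$. The transformed density at $Tx$ is $p(x)/J_T(x)$, so the Jacobians cancel. ∎

The tail condition for $a=0$ cannot be dropped. If $|x|^nu(x)$ is unbounded, we can add particles one at a time at arbitrarily small cost, and $\inf H=0$.

### 3.2 Logarithmic curvature and the bias

Let
$$Af(x)=\int\big(f(x+h)-f(x)\mathbf 1_{|h|<1}\big)\,k(h)\,dh.$$
By Chen and Weth (2019), $A$ equals $-\frac n2\log(-\Delta)$ plus a multiple of the identity, where $\log(-\Delta)$ has Fourier symbol $2\log|\xi|$.

**Definition 3.3.** On $X$, let
$$Q=Q_p=\log p+\frac{Au}{u}-\bar Q,$$
where the constant $\bar Q$ is chosen so that $\int Qp=0$.

Lemma A.1 shows that $Q\in L^2(p)$. Up to centering, $Q$ is $-n/2$ times $u^{-1}\log(-\Delta)u-\frac4n\log u$. On $\mathbf R^n$, this last expression is the logarithmic $Q$-curvature of the metric $p^{2/n}|dx|^2$.

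**Theorem 3.4.** *Let $\omega$ be a $\gamma$-minimizer with $0\le\gamma\le1$, and put*
$$\mathrm{err}_N=\frac{\log\Lambda}{\Lambda^2}+\sqrt{\frac\gamma\Lambda}.$$
*One can discard at most $N^{1-c}$ particles, and spread each remaining particle uniformly over the cube of side $N^{-1/(4n)}$ centered at it, so that the resulting probability density $q_\omega$ on $X$ satisfies*
$$\Big\|\frac{q_\omega}p-\Big(1-\frac Q\Lambda\Big)_+\Big\|_{L^2(p)}\le C\,\mathrm{err}_N.\tag{1}$$
*In particular, for every $\varphi\in\mathrm{BL}$,*
$$\Big|\int\varphi\,d\mu_\omega-\int\varphi\,p+\frac1\Lambda\int\varphi\,Q\,p\Big|\le C\,\mathrm{err}_N.\tag{2}$$

We prove Theorem 3.4 in Appendices A.1–A.4. The two terms of $Q$ have different origins. The term $Au/u$ is the long-range part of the interaction. The term $\log p$ comes from discreteness: where the target is dense, the spacing is smaller and a particle interacts across more scales.

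### 3.3 Targets without logarithmic bias

We next determine when these two effects cancel.

**Theorem 3.5.** *Let $\omega_N$ be minimizers of $H$. If $X=\mathbf R^n$ and*
$$p(x)\propto(t^2+|x-x_0|^2)^{-n}\quad\text{for some }t>0,\ x_0\in\mathbf R^n,\tag{3}$$
*then $d_{\mathrm{BL}}(\mu_{\omega_N},p)\le N^{-c}$. In every other case,*
$$\lim_{N\to\infty}(\log N)\,d_{\mathrm{BL}}(\mu_{\omega_N},p)=\sup_{\varphi\in\mathrm{BL}}\int\varphi\,Q\,p\ \in(0,\infty).\tag{4}$$
*The limit (4) also holds for $\gamma_N$-minimizers with $\gamma_N=o(1/\log N)$.*

The proof is in Appendix A.5. The densities (3) are the isotropic Student's $t$-distributions with $n$ degrees of freedom, or equivalently the stereographic images of the uniform measure on a sphere. For any other target, squaring the number of particles asymptotically only halves the error.

### 3.4 Truncation of the tails

The positive part in (1) suggests that particles avoid the region where $Q>\log N$. The next theorem controls every particle.

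**Theorem 3.6.** *Let $X=\mathbf R^n$ and let $\omega$ minimize $H$.*

*(a) Every particle satisfies $p(x_i)\ge c\,\langle x_i\rangle^{-2n}/\log^2N$.*

*(b) If $p$ is the standard Gaussian density, then*
$$\max_i|x_i|^2=4\log\log N+2n\log\log\log N-4\log\Gamma\big(\tfrac n2+1\big)+o(1).$$

The proof is in Appendix A.6. For Student's $t$-distribution with $\nu>n$ degrees of freedom, part (a) confines the particles to a ball of radius $C(\log N)^{2/(\nu-n)}$. Independent samples reach distances of order $N^{1/\nu}$.

## 4 Consequences for the practical algorithm

We now return to positive bandwidths. Fix $\kappa\ge1$ and let $\phi(x)=b^{-1}(|x|^2+\epsilon^2)^{-s/2}$. The objective of Li et al. (2023) is proportional to
$$H_{s,\epsilon}(\omega)=\sum_{i\ne j}\frac{\phi(x_i-x_j)}{u(x_i)u(x_j)}+\sum_i\frac{\phi(h_i/\kappa)}{p(x_i)}.$$

**Corollary 4.1.** *Suppose $0\le s_N-n=o(\log^{-3}N)$ and $0\le\epsilon_N\le N^{-3/n}$. Then minimizers of $H_{s_N,\epsilon_N}$ satisfy (1) and (2) with $\mathrm{err}_N=o(1/\log N)$. They satisfy (4) unless $p$ is one of the densities (3) on $\mathbf R^n$.*

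The proof is in Appendix A.7.

**Default parameters.** For $N=1000$ and $n=2$, we have $\log^{-3}N\approx3\cdot10^{-3}$ and $N^{-3/n}\approx3\cdot10^{-5}$. The defaults $s-n=10^{-4}$ and $\epsilon=10^{-8}$ lie well below these scales.

**The diagonal constant.** Since $Q$ does not depend on $a$, no fixed choice of $\kappa$ changes the leading bias.

**Extrapolation.** By (2), combining minimizers of $H$ with $N$ and $N^2$ particles as $2\mu_{\omega_{N^2}}-\mu_{\omega_N}$ reduces the error to $O(\log\Lambda/\Lambda^2)$.

## 5 Examples

### 5.1 Unconstrained sampling

**Gaussians.** Let $p_t$ be the density of $\mathcal N(0,tI)$, and take $p=p_1$. For $0<t<2$, the product of the Fourier transforms of $p_t/u$ and $u$ is proportional to $\exp(-2|\xi|^2/(2-t))$. Plancherel's theorem then gives
$$\int Q\,p_t=-\frac n2\big(t-1+\log(2-t)\big).$$
Differentiating at $t=1$ yields $\int|x|^2Qp=0$ and $\int|x|^4Qp=2n$.

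By Theorem 3.6, discarding and spreading particles changes the average of a polynomial by $O(N^{-c})$. Hence (1) shows that minimizers satisfy
$$\frac1N\sum_i|x_i|^2=n+o\Big(\frac1{\log N}\Big),\qquad\frac1N\sum_i|x_i|^4=n(n+2)-\frac{2n+o(1)}{\log N}.$$
Since $Q$ is radial, no moment of degree at most three has a first-order bias. Checking the sample mean and covariance therefore misses the leading error.

### 5.2 Constrained sampling

**Uniform sampling in a ball.** Let $p$ be uniform on the unit ball, and let $\varrho(x,\theta)$ be the distance from $x$ to the boundary in direction $\theta$. Since $\varrho(x,\theta)\varrho(x,-\theta)=1-|x|^2$,
$$\frac{Au}u=\frac1b\int_{S^{n-1}}\log\varrho(x,\theta)\,d\theta=\frac n2\log(1-|x|^2).$$
The particles are thus pushed towards the boundary, and (2) gives
$$\frac1N\sum_i|x_i|^2=\frac n{n+2}+\Big(\frac n{n+2}\Big)^2\frac{1+o(1)}{\log N}.$$

## 6 Conclusion

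In the regime of its default parameters, the MIED objective has a bias of order $1/\log N$ given by a conformal curvature of the target. The bias vanishes only for Student's $t$-distribution with $n$ degrees of freedom, and lighter tails are truncated.

The analysis has three limitations. First, it concerns global minimizers and near-minimizers, and we do not show that gradient descent reaches them. Second, the dimension is fixed and we do not track it in the error constants. Third, Corollary 4.1 does not cover a fixed $s>n$ as $N\to\infty$, nor bandwidths comparable to the particle spacing.

## A Detailed Analysis

We call a quantity *negligible* if it is $O(N^{-c})$ for some $c>0$. It remains negligible after multiplication by a power of $\Lambda$. We fix $\beta\in(0,1/2)$ with $\int p^{1-\beta}<\infty$.

### A.1 Preliminaries on the logarithmic Laplacian

Write $D_hf=f(\cdot+h)-f$. The function $k\mathbf 1_{|x|>1}$ lies in $L^t$ for every $t>1$. Minkowski's and Young's inequalities therefore give, for $1<r'<r<\infty$,
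$$\|Af\|_r\le\int_{B_1}\|D_hf\|_r\,k(h)\,dh+C_{r,r'}\|f\|_{r'}.\tag{5}$$
The same bound holds if $k$ is replaced by a smaller nonnegative kernel in the definition of $A$.

Call $f$ *tame* if, for every $r\in(2-2\beta,\infty)$, we have $f\in L^r$ and $\|D_hf\|_r\le C_r|h|^{\alpha_r}$ for some $\alpha_r>0$.

**Lemma A.1.** *The functions $u$ and $uQ$, extended by zero, are tame. Moreover, $\int p^{1-\beta/2}(1+Q_-)^4<\infty$.*

*Proof.* The functions $u$ and $u\log p$ are bounded and Hölder continuous on $X$, and they lie in all the required spaces $L^r$. They are tame by interpolation if $X=\mathbf R^n$, and by the assumption on $\partial X$ otherwise.

Applying (5) to $f$ and to $D_hf$ shows that $A$ preserves tameness. So does multiplication by $\mathbf 1_X$, by Hölder's inequality. Hence $uQ=\mathbf 1_X(u\log p+Au-\bar Qu)$ is tame.

For compact $X$, the last claim follows because $u\ge c$ on $X$. For $X=\mathbf R^n$,
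$$Au(x)\ge-\int_{B_1}\min(u(x),C|h|)\,k(h)\,dh\ge-Cu(x)(1+|\log u(x)|).$$
Thus $Q_-\le C(1+|\log p|)$, which suffices. ∎

### A.2 The energy of a homogeneous cloud

Let $k_R(x)=k(x)e^{-|x|/R}$ and $k_\infty=k$.

**Lemma A.2.** *Let $0<R<R'\le\infty$ and $\eta>0$. The kernel $k_{R'}-k_R$ is a positive mixture of centered Gaussians, with integral $n\log(R'/R)$. It has a minorant $J$ that is also such a mixture and satisfies*
$$J(0)\le\frac{\eta^{1-n}}{bR},\qquad\|k_{R'}-k_R-J\|_1\le C\sqrt{\eta/R}.$$

*Proof.* We have
$$k_{R'}(x)-k_R(x)=\frac1b\int_{1/R'}^{1/R}|x|^{1-n}e^{-\tau|x|}\,d\tau,$$
which gives the integral. Define $J$ by replacing $|x|^{1-n}$ with $(|x|+\eta)^{1-n}$. Both kernels are completely monotone in $|x|$. They are therefore mixtures of the functions $e^{-t|x|}$, each of which is a Gaussian mixture.

The bound on $J(0)$ is immediate. Since $1-(r/(r+\eta))^{n-1}\le n\sqrt{\eta/r}$, the $L^1$ error is at most
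$$C\int_0^{1/R}\int_0^\infty\sqrt{\eta/r}\,e^{-\tau r}\,dr\,d\tau\le C\sqrt{\eta/R}.\qquad∎$$

**Cutting a point process.** Let $\Phi$ be a simple point process with intensity function $\rho$. Let $\rho_2$ be the mean measure of its ordered pairs of distinct points. For $\tau>0$, draw an isotropic Poisson hyperplane tessellation in which $x$ and $y$ share a cell with probability $e^{-\tau|x-y|}$. Fill each cell with the restriction of an independent copy of $\Phi$, and call the result $\Phi^\tau$.

The process $\Phi^\tau$ has intensity $\rho$, and it is stationary if $\Phi$ is. Conditioning on the tessellation shows that its pairs have mean measures
$$e^{-\tau|x-y|}\rho_2(dx,dy)\ \text{ within cells},\qquad(1-e^{-\tau|x-y|})\rho(x)\rho(y)\,dx\,dy\ \text{ across cells}.\tag{6}$$
If $x\in\Phi^\tau$ comes from the copy $\Phi_x$, then for all $r,R>0$,
$$\sup_{y\in\Phi^\tau\setminus x}k(x-y)\le k(r)+e^{r/R}\sup_{y\in\Phi_x\setminus x}k_R(x-y)+\sum_{\substack{y\in\Phi^\tau\text{ in another cell}\\|y-x|<r}}k(x-y).\tag{7}$$

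For stationary $\Phi$, define the energy per unit volume
$$\mathcal E_R(\Phi)=\mathbb E\sum_{x\in\Phi\cap[0,1)^n}\Big(\sum_{y\in\Phi\setminus x}k_R(x-y)+a\sup_{y\in\Phi\setminus x}k_R(x-y)\Big).$$
Let $e_R(t)$ be its infimum over stationary processes of intensity $t$. It is nondecreasing in $R$, and dilation gives $e_R(t)=t^2e_{Rt^{1/n}}(1)$.

**Lemma A.3.** *There is a constant $c_*=c_*(n,a)$ such that $|e_R(1)-n\log R-c_*|\le CR^{-1/3}$ for all $R\ge1$.*

*Proof.* A uniformly shifted copy of $\mathbf Z^n$ gives $e_R(1)\le C\log(2R)$. Let $1\le R<R'<\infty$, and let $\Phi$ be stationary with intensity $1$.

Any centered Gaussian kernel $g$ equals $f*f$ for a centered Gaussian $f$. By stationarity and Jensen's inequality,
$$g(0)+\mathbb E\sum_{x\in\Phi\cap[0,1)^n}\sum_{y\in\Phi\setminus x}g(x-y)=\mathbb E\Big(\sum_{x\in\Phi}f(x)\Big)^2\ge\int g.$$
Integrating over the mixture $J$ of Lemma A.2, with $\eta=1$, gives
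$$\mathcal E_{R'}(\Phi)\ge\mathcal E_R(\Phi)+n\log(R'/R)-CR^{-1/2}.$$

For the converse, cut $\Phi$ at rate $\tau=1/R-1/R'$, so that $k_{R'}(x)e^{-\tau|x|}=k_R(x)$. Use (6), and use (7) with $r=\sqrt R$. The last sum in (7) contributes at most $\int_{B_r}k(x)|x|R^{-1}dx=nr/R$ on average. Hence
$$\mathcal E_{R'}(\Phi^\tau)\le e^{1/\sqrt R}\,\mathcal E_R(\Phi)+n\log(R'/R)+CR^{-1/2}.$$

Taking infima in both inequalities yields $|e_{R'}(1)-e_R(1)-n\log(R'/R)|\le CR^{-1/3}$. Thus $e_R(1)-n\log R$ converges at the stated rate. ∎

### A.3 Reduction to a convex functional

We fix the scales
$$\delta=N^{-1/(2n)},\qquad\ell=\delta^{1/2},\qquad\sigma=\delta^{1/20},\qquad m=N^{-1/4}.$$
Let $H_\delta$ be $H$ with $k$ replaced by $k_\delta$. Put
$$K=k-k_\delta,\qquad\mathcal K(f)=\iint K(x-y)f(x)f(y)\,dx\,dy.$$
For a nonnegative function $q$ on $X$, define
$$F(q)=\int_X\frac{\Psi(q)}p+\mathcal K(q/u),\qquad\Psi(t)=t^2\Big(\frac\Lambda2+c_*+\log(t+m)\Big).$$
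The bracket in $\Psi$ is at least $\Lambda/4+c_*$. Direct computation therefore gives
$$\Psi''\ge\tfrac25\Lambda,\qquad\Psi(t)\ge\tfrac15\Lambda t^2,\qquad F(tq)\le t^3F(q)\ \text{ for }t\ge1.\tag{8}$$
We also have, for all $t\ge0$,
$$|N^{-2}e_\delta(Nt)-\Psi(t)|\le C\delta^{1/6}(t+t^2).\tag{9}$$
For $t\ge m$, this follows from Lemma A.3 with $R=t^{1/n}/\delta\ge\delta^{-1/2}$, together with $t^2\log(1+m/t)\le mt$. For $t<m$, both terms on the left are at most $C\Lambda mt$.

Let
$$\Omega=\{x\in X:\ u(x)\ge\sigma,\ \operatorname{dist}(x,\partial X)\ge3\sqrt n\,\ell\}.$$
This set is bounded, and $p(X\setminus\Omega)\le C(\sigma^{2\beta}+\ell)$ is negligible. Within distance $2\sqrt n\,\ell$ of a point of $\Omega$, the function $u$ changes by a factor $1+O(\ell/\sigma)$.

Let $\psi$ be the uniform density on $[-\ell/2,\ell/2]^n$. Since $|\hat\psi|\le1$, convolution with $\psi$ does not increase the quadratic form of a Gaussian mixture.

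**Proposition A.4 (upper bound).** *If $q$ is a probability density on $X$ with $F(q)\le3\Lambda$, then $\inf H\le N^2(F(q)+N^{-c})$.*

*Proof.* By (8), $\|q/u\|_2\le C$. Hence $\|q\|_2\le C$, and $\int_{X\setminus\Omega}q$ is negligible by the Cauchy–Schwarz inequality. Restrict $q$ to $\Omega$ and rescale it to have mass $1+\sigma$. By (8), this increases $F(q)$ by at most a negligible amount. We keep the name $q$.

*Step 1: short-range energy.* Draw a uniformly shifted grid of cubes $I$ of side $\ell$, and let $q_I$ be the average of $q$ on $I$. Independently in each cube, place the restriction of a stationary process of intensity $t=Nq_I$ with $\mathcal E_\delta\le e_\delta(t)+\delta t^2$. Dilations of countably many processes suffice, so the choice can be made measurably. The resulting process $\Phi$ lies in $X$. Averaged over the shift, its intensity is $\rho=Nq*\psi*\psi$.

By (9) and Jensen's inequality, the expected $H_\delta$-energies of the individual cubes sum to at most
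$$N^2\Big((1+C\ell/\sigma)\int\frac{\Psi(q)}p+C\sigma^{-2}\delta^{1/6}\Big).$$
Pairs in different cubes add at most
$$C\sigma^{-2}N^2\sum_Iq_I^2\int_I\int_{I^c}k_\delta(x-y)\,dy\,dx\le CN^2\sigma^{-2}\delta/\ell.$$
This includes their effect on the diagonal terms, because a maximum is bounded by a sum. Thus $N^{-2}\,\mathbb EH_\delta(\Phi)\le\int\Psi(q)/p+N^{-c}$.

*Step 2: long-range energy.* Cut $\Phi$ at rate $1/\delta$, with each copy using its own grid. By (6), and by (7) with $R=\delta$ and $r=\delta^{3/2}$,
$$\mathbb EH(\Phi^{1/\delta})\le e^{\sqrt\delta}\,\mathbb EH_\delta(\Phi)+\mathcal K(\rho/u)+C\sigma^{-2}\big(Nk(r)+\sqrt\delta\,\|\rho\|_2^2\big).$$
The last term is at most $CN^2\sigma^{-2}\sqrt\delta$. Moreover, $\rho/u\le(1+C\ell/\sigma)N\,(q/u)*\psi*\psi$, so $\mathcal K(\rho/u)\le(1+C\ell/\sigma)N^2\mathcal K(q/u)$. It follows that
$$\mathbb EH(\Phi^{1/\delta})\le N^2(F(q)+N^{-c}).$$

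*Step 3: the number of particles.* The number $M$ of points of $\Phi^{1/\delta}$ has mean $(1+\sigma)N$. By (6),
$$\operatorname{Var}M\le\mathbb EM+\mathbb E\sum_{x\ne y\in\Phi}e^{-|x-y|/\delta}.$$
For pairs in one cube, $e^{-|x-y|/\delta}\le C\ell^nk_\delta(x-y)$, so by Step 1 they contribute at most $C\ell^nN^2\Lambda$. The other pairs contribute at most $C\delta^nN^2\|q\|_2^2$. Chebyshev's inequality gives $\mathbb P(M<N)\le C\ell^n\Lambda/\sigma^2$, which is negligible.

Some realization therefore has $M\ge N$ and energy at most $\mathbb EH(\Phi^{1/\delta})/\mathbb P(M\ge N)$. Deleting its surplus points does not increase $H$. ∎

**Proposition A.5 (lower bound).** *Let $\omega$ have $N$ points, with $H(\omega)\le2N^2\Lambda$, and let $\omega'=\omega\cap\Omega$. Then $\#(\omega\setminus\omega')\le N^{1-c}$, and the probability density $q_\omega=\mu_{\omega'}*\psi$ satisfies*
$$F(q_\omega)\le N^{-2}H(\omega)+N^{-c}.$$

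*Proof. Step 1: discarded particles.* First let $X=\mathbf R^n$, and let $M$ be the number of particles with $u<\sigma$.

If $a=0$, then $|x|^nu(x)\le C$. Any two of these particles therefore satisfy $u(x)u(y)|x-y|^n\le C\sigma$. This gives $M(M-1)\le C\sigma N^2\Lambda$.

If $a>0$, set aside a particle of least norm. All the others satisfy $h_i\le2|x_i|$, and the open balls of radius $h_i/2$ about them are disjoint. Summing over those with $u(x_i)<\sigma$,
$$\sum p(x_i)h_i^n\le C\int\min(\sigma^2,\langle y\rangle^{-n-\nu})\,dy\le N^{-c}.$$
Since $\sum1/(p(x_i)h_i^n)\le CN^2\Lambda$, the Cauchy–Schwarz inequality gives $M\le N^{1-c}$.

For compact $X$, the set $X\setminus\Omega$ is covered by $C\ell^{1-n}$ grid cubes of side $\ell$. Their particle counts satisfy $\sum M_I(M_I-1)\le C\ell^nN^2\Lambda$. Hence $\sum M_I\le C\ell^{1-n}+CN\sqrt{\ell\Lambda}\le N^{1-c}$.

*Step 2: short-range energy.* Let $\tilde q=N^{-1}\sum_{x\in\omega'}\psi(\cdot-x)$. The cube $I_z$ of side $\ell$ centered at $z$ contains $M_z=N\ell^n\tilde q(z)$ points of $\omega'$. Repeat these points with period $\ell'=\ell+\delta^{3/4}$ and shift them uniformly. This gives a stationary process of intensity $N\theta\tilde q(z)$, where $\theta=(\ell/\ell')^n=1-O(\delta^{1/4})$.

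Different copies interact through $k_\delta$ by at most $CN\delta^{-n}\exp(-\delta^{-1/4})\le1$ per point. The definition of $e_\delta$ therefore gives, when $M_z>0$,
$$H_\delta(\omega'\cap I_z)\ge\frac{1-C\ell/\sigma}{p(z)}\Big(\ell^ne_\delta(N\theta\tilde q(z))-M_z\Big).$$
The energy $H_\delta$ is superadditive over disjoint sets. Averaging over shifts of the grid shows that $H_\delta(\omega')\ge\ell^{-n}\int H_\delta(\omega'\cap I_z)\,dz$. We apply (9), using $1/p\le4\sigma^{-2}$ for its linear error and (8) to absorb its quadratic error. The result is
$$N^{-2}H_\delta(\omega')\ge(1-N^{-c})\int\frac{\Psi(\theta\tilde q)}p-N^{-c}.$$

*Step 3: long-range energy.* Take $J\le K$ from Lemma A.2 with $R=\delta$, $R'=\infty$ and $\eta=\delta^2$. Then $J(0)\le CN\delta$ and $\|K-J\|_1\le C\sqrt\delta$. Let $\tilde\mu$ put mass $1/(Nu(x))$ at each $x\in\omega'$. Adding and subtracting the diagonal gives
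$$N^{-2}\sum_{x\ne y\in\omega'}\frac{K(x-y)}{u(x)u(y)}\ge\iint J(x-y)\,d\tilde\mu(x)\,d\tilde\mu(y)-C\sigma^{-2}\delta.$$
Replace $\tilde\mu$ by $\tilde\mu*\psi$, which is at least $(1-C\ell/\sigma)\tilde q/u$. The right side is then bounded below by
$$(1-C\ell/\sigma)\,\mathcal K(\tilde q/u)-C\sqrt\delta\,\|\tilde q/u\|_2^2-C\sigma^{-2}\delta.$$

Add Step 2 and absorb the $L^2$ term using (8). This yields $N^{-2}H(\omega)\ge(1-N^{-c})F(\theta\tilde q)-N^{-c}$. Finally, $q_\omega=t\theta\tilde q$ with $1\le t\le1+N^{-c}$, so (8) completes the proof. ∎

### A.4 Proof of Theorem 3.4

We construct an approximate minimizer of $F$ and then use strong convexity.

*Step 1: the candidate.* For $|t|\le1$,
$$\int p\max(t-Q,-\Lambda)=t+\int p\,(Q-t-\Lambda)_+.$$
The last integral is continuous in $t$ and lies in $[0,C/\Lambda]$, because $Q\in L^2(p)$. Hence the left side vanishes at some $t=c_N\in[-C/\Lambda,0]$. Set
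$$g=\max(c_N-Q,-\Lambda),\qquad z=ug,\qquad v_0=u+z/\Lambda,\qquad q_0=uv_0.$$
Then $q_0$ is a probability density, and $q_0/p$ is uniformly within $C/\Lambda^2$ of $(1-Q/\Lambda)_+$. Also, $|g|\le1+|Q|$ and $g_+\le Q_-$.

*Step 2: its first variation.* On $X$, let
$$G=\frac{\Psi'(q_0)}{2u}+K*v_0.$$
Let $A_\delta$ be $A$ with $k$ replaced by $K$. Since $\int_{B_1}K=\Lambda/2+O(1)$, there is a constant $\Lambda'=\Lambda+O(1)$ such that
$$G=\Lambda'v_0+v_0\log q_0+A_\delta v_0+\mathcal R_0,\qquad|\mathcal R_0|\le v_0\log(1+m/q_0).$$
Products of $v_0$ with a logarithm are read as zero where $v_0=0$. Substituting $v_0=u+z/\Lambda$ and using Definition 3.3, we obtain
$$G=\lambda u+\zeta+\mathcal R,\qquad\lambda=\Lambda'+\bar Q+c_N,\qquad\zeta=u(g+Q-c_N).$$
Here $\zeta\ge0$ and $\zeta v_0=0$, and the remainder is
$$\mathcal R=\mathcal R_0+(A_\delta-A)u+v_0\log\Big(1+\frac g\Lambda\Big)+\frac{(\Lambda'-\Lambda)z+z\log p+A_\delta z}\Lambda.$$

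We bound these terms in $L^2$, using Lemma A.1 throughout.

- Since $\log(1+t)\le Ct^{\beta/4}$, we have $\|\mathcal R_0\|_2^2\le Cm^{\beta/2}\int p^{1-\beta/2}(1+Q_-)^2$. This is negligible.
- Since $u$ is tame, $\|(A_\delta-A)u\|_2\le C\int|h|^{\alpha}k_\delta(h)\,dh\le C\delta^\alpha$ for some $\alpha>0$. This is negligible.
- For $t\ge-1$, we have $|(1+t)\log(1+t)|\le|t|+t_+^2$. Hence $\|v_0\log(1+g/\Lambda)\|_2\le C/\Lambda$.
- We have $\|z\|_2\le C$ and $\|ug_+\log p\|_2\le C$. On $\{p\ge\Lambda^{-4/\beta}\}$, we have $|\log p|\le C\log\Lambda$. On the complement, $g_-\le\Lambda$ and $\int p\log^2p\le C\Lambda^{-2}$. Thus $\|z\log p\|_2\le C\log\Lambda$.
- Since $z=\max(c_Nu-uQ,-\Lambda u)$, we have $\|D_hz\|_2\le C\min(1,\Lambda|h|^\alpha)$ for some $\alpha>0$. Also $\|z\|_{2-\beta}\le C$. By (5), $\|A_\delta z\|_2\le C\log\Lambda$.

Altogether,
$$\|\mathcal R\|_2\le C\,\frac{\log\Lambda}\Lambda.\tag{10}$$
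If $Q=0$, then $g=z=0$ and $\|\mathcal R\|_2$ is negligible.

*Step 3: stability.* Since $\Psi(t)\le t\Psi'(t)/2$,
$$F(q_0)\le\int Gv_0=\lambda+\int\mathcal Rv_0\le\Lambda+C.$$
Propositions A.4 and A.5 therefore apply. They give $H(\omega)\le2N^2\Lambda$ and
$$F(q_\omega)\le F(q_0)+\gamma+N^{-c}.$$

Put $v=q_\omega/u$. We have $\int u(v-v_0)=0$ and $\int\zeta(v-v_0)\ge0$. By (8) and the convexity of $\mathcal K$,
$$F(q_\omega)-F(q_0)\ge2\int G(v-v_0)+\frac\Lambda5\|v-v_0\|_2^2\ge\frac\Lambda5\|v-v_0\|_2^2-2\|\mathcal R\|_2\|v-v_0\|_2.$$
Consequently,
$$\Big\|\frac{q_\omega-q_0}p\Big\|_{L^2(p)}=\|v-v_0\|_2\le\frac{10\|\mathcal R\|_2}\Lambda+\sqrt{\frac{5(\gamma+N^{-c})}\Lambda}.\tag{11}$$
Together with (10), this proves (1). Estimate (2) follows because $d_{\mathrm{BL}}(\mu_\omega,q_\omega)$ is negligible and $\int p\,(Q/\Lambda-1)_+\le C/\Lambda^2$. ∎

### A.5 Proof of Theorem 3.5

If $Q\ne0$ in $L^2(p)$, then (2) gives (4). If $Q=0$, then $q_0=p$, and (11) with $\gamma=0$ gives the polynomial bound. It remains to identify when $Q=0$.

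Suppose $X$ is compact. Let $x_0\in X$ maximize a nonzero linear functional, so that $X$ lies in a half-space with $x_0$ on its boundary. For interior points $x\to x_0$,
$$Au(x)\le C-u(x)\int_{\{y\notin X:\ |y-x|<1\}}k(x-y)\,dy\longrightarrow-\infty.$$
Hence $Q\ne0$.

Suppose $X=\mathbf R^n$. Then $Q$ is continuous, and $Q=0$ means that
$$\log(-\Delta)u=\tfrac4n\,u\log u+c'u$$
everywhere, for some constant $c'$. Multiplying $u$ by $e^{nc'/4}$ removes the last term.

We now use Theorem 1.1 of Chen and Zhou (2024). It concerns positive functions $f$ on $\mathbf R^n$ that are Dini continuous at every point and satisfy $\int f/(1+|x|^n)<\infty$. Among these, the pointwise solutions of $\log(-\Delta)f=\frac4nf\log f$ are exactly
$$f(x)=\beta_n\Big(\frac t{t^2+|x-x_0|^2}\Big)^{n/2},\qquad t>0,\ x_0\in\mathbf R^n,$$
for an explicit constant $\beta_n>0$. Our $u$ is Lipschitz and lies in $L^2$, so it belongs to this class. Thus $Q=0$ is equivalent to (3). ∎

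### A.6 Proof of Theorem 3.6

By Theorem 3.4, $\mu_\omega\to p$ weakly. Put
$$W(x,y)=\frac{k(x-y)}{u(x)u(y)},\quad U_i=\sum_{j\ne i}W(x_i,x_j),\quad w(x)=\frac{\langle x\rangle^{-n}}{u(x)},\quad S=\frac1N\sum_iw(x_i).$$
Since $|x-y|\le\langle x\rangle\langle y\rangle$, we have $W(x,y)\ge w(x)w(y)/b$. A positive fraction of the particles lies in $B_1$, so
$$U_i\ge cNw(x_i).\tag{12}$$
Summing over $i$ and using $H(\omega)\le2N^2\Lambda$ gives $S\le C\Lambda$.

*Step 1: moving one particle.* Removing $x_i$ lowers $H$ by at least $2U_i$. Reinsert it at a point $x\in B_1$ at distance at least $\eta=(N\sqrt\Lambda)^{-1/n}$ from every particle. The set $Y$ of such points satisfies $p(Y)\ge p(B_1)-C/\sqrt\Lambda$.

The insertion changes only the diagonal terms of $x$ and of the particles whose unique nearest neighbor is $x$. Any two such particles subtend an angle greater than $\pi/3$ at $x$, so there are at most $C$ of them.

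These particles all lie in $B_3$. Indeed, by weak convergence, every ball of radius $1/2$ centered on $\partial B_2$ contains a particle other than $x_i$. For $|y|\ge3$, such a particle near $2y/|y|$ is closer to $y$ than $x$ is.

The diagonal terms thus increase by at most $Ck(\eta)\le CN\sqrt\Lambda$. Minimality gives
$$U_i\le\sum_{j\ne i}W(x,x_j)+CN\sqrt\Lambda\qquad\text{for all }x\in Y.$$

Fix $\theta\in(0,1)$. If $|x_j|<1+\theta$, the Lipschitz continuity of $u$ gives
$$\int_YW(x,x_j)p(x)\,dx\le n\log(1/\eta)+C=(1+o(1))\Lambda.$$
Otherwise this integral is at most $C_\theta w(x_j)$. Averaging over $Y$ with respect to $p$ yields
$$\frac1N\max_iU_i\le\Big(\frac{p(B_{1+\theta})}{p(B_1)}+o(1)\Big)\Lambda+C_\theta S.\tag{13}$$
By (12) and (13), $w(x_i)\le C\Lambda$ for every $i$. This is part (a).

It follows that $S\le\sup_{B_R}w+C\Lambda\,\mu_\omega(B_R^c)$ for every $R$, and hence $S=o(\Lambda)$. Since $\theta$ is arbitrary, (13) improves to
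$$\max_iU_i\le(1+o(1))N\Lambda.\tag{14}$$

*Step 2: the Gaussian edge.* For the standard Gaussian, define
$$T(r)=\frac{\|u\|_1\,k(r)}{u(r)}=2^n\,\Gamma\big(\tfrac n2+1\big)\,r^{-n}e^{r^2/4}.$$
Let $r_N$ be the large solution of $T(r_N)=\Lambda$. Taking logarithms gives
$$r_N^2=4\log\Lambda+2n\log\log\Lambda-4\log\Gamma\big(\tfrac n2+1\big)+o(1).$$
The derivative of $\log T$ with respect to $r^2$ tends to $1/4$ as $r\to\infty$.

Let $x_i$ be the outermost particle. Weak convergence forces $|x_i|\to\infty$. For fixed $R$, the particles in $B_R$ contribute
$$(1+o(1))\,N\,\frac{k(x_i)}{u(x_i)}\int_{B_R}u$$
to $U_i$. Since $R$ is arbitrary, (14) gives $T(|x_i|)\le(1+o(1))\Lambda$. Thus $|x_i|^2\le r_N^2+o(1)$.

For the converse, the definition of $A$ and the rapid decay of $u$ give $Au(x)\sim\|u\|_1k(x)$ as $|x|\to\infty$. Hence $Q(x)\sim T(|x|)$. Fix $\theta>0$ and consider the shell
$$r_N^2-2\theta\le|x|^2\le r_N^2-\theta.$$
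On this shell, $1-Q/\Lambda\ge c_\theta>0$. Its $p$-measure is at least $c_\theta r_N^{n-2}p(r_N)\ge c'_\theta\,r_N^{-n-2}\Lambda^{-2}$. This is much larger than $\Lambda^{-4}\log^2\Lambda$, so (1) prevents $q_\omega$ from vanishing on the shell.

Some particle therefore lies within $\sqrt n\,\ell$ of the shell. Letting $\theta\to0$ proves part (b). ∎

### A.7 Proof of Corollary 4.1

Take $a=\kappa^n$. Suppose that either $H(\omega)$ or $H_{s,\epsilon}(\omega)$ is at most $3N^2\Lambda$. Since $u$ is bounded and $\epsilon\le N^{-3/n}$, all distances between particles are then at least $N^{-5/(2n)}$. The diagonal term of the outermost particle $x$ is at least $c\langle x\rangle^{\nu/2}$, so all particles lie in a ball of radius $N^C$.

On such configurations, corresponding terms of the two energies have ratio
$$1+O\big((s-n)\Lambda+N^{-1/n}\big).$$
Apply this first to a minimizer of $H$, whose energy is at most $2N^2\Lambda$, and then to a minimizer of $H_{s,\epsilon}$. The latter is a $\gamma$-minimizer of $H$ with
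$$\gamma\le C\big((s-n)\Lambda^2+N^{-1/n}\Lambda\big)=o(1/\Lambda).$$
Theorems 3.4 and 3.5 now give the result. ∎
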